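\documentclass[a4paper,12pt]{amsart}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\vep}{\varepsilon}
\numberwithin{equation}{section}

\title[The phase transition in the block spin Potts model]{A short proof of the phase transition in the block spin Potts model with uniform block sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\subjclass{Primary 60F10, Secondary 82B20}
\keywords{block spin Potts model, Curie--Weiss--Potts model, phase transition, convexity}

\begin{abstract}
We give a short and self-contained proof of the theorem of Kn\"opfel, L\"owe and Sambale on the phase transition in the ferromagnetic block spin Potts model with $q\ge3$ colors and blocks of asymptotically equal size. A sum of squares removes the blocks, a comparison of two coordinates leaves a single variable, and one tangent line inequality yields the equilibria below, above and at the critical temperature. The solution of the Curie--Weiss--Potts model is not assumed, but obtained along the way. Finally, as a complement, we determine for which asymptotically equal block sizes all critical equilibria keep positive mass in the limit.
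\end{abstract}

\maketitle

\section{Introduction}

In a block spin Potts model, $N$ particles are divided into $s$ blocks and each particle carries one of $q\ge3$ colors. Two particles of the same color interact with strength $\beta$ if they share a block, and with strength $\alpha\in(0,\beta)$ otherwise. For $s=1$ this is the Curie--Weiss--Potts model, which has a first order transition at the inverse temperature
\[
\zeta_q:=2\,\frac{q-1}{q-2}\log(q-1),
\]
see \cite{KS89,EW90}. Kn\"opfel, L\"owe and Sambale \cite[Theorem 4.7]{KLS20} proved that for blocks of asymptotically equal size the transition takes place when
\[
g:=\frac{\beta+(s-1)\alpha}{s}
\]
crosses $\zeta_q$. Below this value all colors are equally frequent in every block. Above it one color dominates, with the same frequency in all blocks. The central limit theorem for equal blocks in \cite{JLS21} relies on this result. The energy landscape for two blocks and three colors is studied in \cite{Kim21}.

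The proof in \cite{KLS20} classifies the critical points of a function of an $s\times q$ matrix. It excludes the boundary, derives the Lagrange equations, orders the rows by the rearrangement inequality, shows that at most two different columns occur, and compares critical values by means of an auxiliary function. This reduces the problem to $s=1$, where the answer is quoted from \cite{KS89,EW90}.

The aim of this note is to prove the whole theorem, including the case $s=1$, from three lemmas of a few lines each. We need none of the steps just listed, and we never have to count the solutions of the mean-field equation or compare their free energies. The only result we quote for this proof is the usual entropy bound for multinomial coefficients.

Section 2 fixes the notation, and Section 3 turns the question into a maximization problem. This problem is solved in Section 4, which completes the proof. Section 5 is a complement on the weights of the phases at $g=\zeta_q$. The logarithmic Sobolev inequalities of \cite{KLS20} are a separate matter and are not discussed.

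Each of our three lemmas has predecessors. Lemma \ref{lem:blocks} is an instance of the principle that ferromagnetic couplings with constant row sums have the mean-field free energy of the complete graph, see Basak and Mukherjee \cite[Theorem 2.1]{BM17}. The closest treatment of the case $s=1$ known to us is that of Gandolfo, Ruiz and Wouts \cite[Sections 2 and 4.1]{GRW10}. There the conclusion of Lemma \ref{lem:colors} is obtained from first and second order conditions and a boundary argument. We use instead the ``$n-1$ equal values'' argument, which is folklore in elementary inequalities (cf.\ \cite{Cir07} for related results). The decomposition \eqref{eq:ising} also appears in \cite{GRW10}, where it is attributed to earlier work and followed by a discussion of inflection points, while the list of optimizers is quoted. We derive that list from Lemma \ref{lem:tangent}. The inequality behind this lemma is a form of Hoeffding's bound for the binary relative entropy \cite{Hoe63}. Its dual is the Kearns--Saul inequality \cite{KS98}, which was recently applied to Potts spins in \cite{DK26}. Our contribution is the observation that these elementary facts suffice for the block model at all temperatures.

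\section{The model}

Fix integers $s\ge1$ and $q\ge3$ and real numbers $0<\alpha<\beta$. For each $N$ let $S_1,\ldots,S_s$ be a partition of $\{1,\ldots,N\}$. We assume throughout that
\[
p_k:=|S_k|/N\longrightarrow 1/s\qquad(N\to\infty,\ 1\le k\le s).
\]
Put $A_{kk}=\beta$ and $A_{kl}=\alpha$ for $k\ne l$. The Hamiltonian and the Gibbs measure on $\{1,\ldots,q\}^N$ are
\[
H_N(\omega):=-\frac1{2N}\sum_{k,l=1}^sA_{kl}\sum_{i\in S_k,\,j\in S_l}\eins_{\omega_i=\omega_j},
\qquad
\mu_N(\omega):=\frac{e^{-H_N(\omega)}}{Z_N},
\]
where $Z_N$ is the normalizing constant. If $b_{k,c}$ counts the sites of color $c$ in $S_k$, the order parameters are the $s\times q$ matrices
\[
M_N:=\big(b_{k,c}/|S_k|\big),\qquad M_N':=\big(b_{k,c}/N\big).
\]
Note that $M_N'-M_N/s\to0$ uniformly in $\omega$.

Let $V$ be the closed simplex of probability vectors in $\mathbb R^q$, and let $E(v):=-\sum_cv_c\log v_c$ be the entropy of $v\in V$, with $0\log0=0$. We regard $X\in V^s$ as a matrix with rows $x_1,\ldots,x_s$. All norms and scalar products are Euclidean. On the event $\{M_N=X\}$ we have
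\begin{equation}\label{eq:H}
-H_N=\frac N2\sum_{k,l}A_{kl}\,p_kp_l\langle x_k,x_l\rangle .
\end{equation}

\section{\texorpdfstring{Large deviations for $M_N$}{Large deviations}}

We begin with the standard counting argument. For $X\in V^s$ set
\[
G_N(X):=\frac12\sum_{k,l}A_{kl}\,p_kp_l\langle x_k,x_l\rangle+\sum_kp_kE(x_k),
\]
and let $G$ be the same function with every $p_k$ replaced by $1/s$. Then $G$ is continuous and $G_N\to G$ uniformly on the compact set $V^s$.

\begin{proposition}\label{prop:ldp}
Under $\mu_N$ the matrix $M_N$ satisfies a large deviation principle on $V^s$ with speed $N$ and rate function $\max G-G$. In particular, the probability that $M_N$ lies outside a given neighborhood of the set of maximum points of $G$ decays exponentially in $N$.
\end{proposition}

\begin{proof}
The number of colorings of $n$ sites with a given attainable frequency vector $v$ lies between $(n+1)^{-q}e^{nE(v)}$ and $e^{nE(v)}$, see \cite[Lemma 2.1.8]{DZ10}. Applying this in each block and using \eqref{eq:H} gives
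\[
Z_N\,\mu_N(M_N=X)=e^{NG(X)+o(N)}
\]
uniformly over the possible values $X$ of $M_N$. There are at most $(N+1)^{sq}$ such values, and they become dense in $V^s$. Summing over all of them yields $Z_N=e^{N\max G+o(N)}$. Summing over a closed set then yields the upper bound, and keeping a single term in an open set yields the lower bound.
\end{proof}

We call $X/s$ an \emph{equilibrium} if $X$ is a maximum point of $G$. The equilibria are the minima of the rate function of $M'_N$ in \cite{KLS20}, where they are referred to as the limit points of $M_N'$.

\section{The equilibria}

Let us now maximize $G$. The corresponding function for a single block at inverse temperature $g$ is
\[
F(v):=\frac g2|v|^2+E(v)=\sum_{c=1}^qf(v_c),\qquad f(t):=\frac g2t^2-t\log t .
\]

\begin{lemma}\label{lem:blocks}
A matrix maximizes $G$ on $V^s$ if and only if all its rows are equal to one and the same maximum point of $F$ on $V$.
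\end{lemma}

\begin{proof}
Inserting $2\langle x_k,x_l\rangle=|x_k|^2+|x_l|^2-|x_k-x_l|^2$ we obtain
\begin{equation}\label{eq:squares}
G(X)=\frac1s\sum_kF(x_k)-\frac{\alpha}{2s^2}\sum_{k<l}|x_k-x_l|^2\le\max F .
\end{equation}
Since $\alpha>0$, equality holds exactly for the matrices described.
\end{proof}

\begin{lemma}\label{lem:colors}
Every maximum point of $F$ has at least $q-1$ equal coordinates.
\end{lemma}

\begin{proof}
As $f''(t)=g-1/t$, the function $f$ is strictly concave on $[0,1/g]$ and strictly convex on $[1/g,\infty)$. If two coordinates exceeded $1/g$, moving them slightly apart with their sum fixed would increase $F$. So at least $q-1$ coordinates lie in $[0,1/g]$. If two of these differed, replacing both by their mean would increase $F$.
\end{proof}

Hence the maximum points of $F$ are exactly the permutations of the vectors
\[
w(m):=\Big(\frac{1+m}2,\frac{1-m}{2(q-1)},\ldots,\frac{1-m}{2(q-1)}\Big)
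\]
for which $m$ maximizes $\Phi(m):=F(w(m))$ on $[-1,1]$. We compute
\[
|w(m)|^2=\frac{q(1+m^2)+2(q-2)m}{4(q-1)},\qquad
E(w(m))=\log2+\frac{1-m}2\log(q-1)-I(m),
\]
where
\begin{equation}\label{eq:I}
I(m):=\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m)=\sum_{n\ge1}\frac{m^{2n}}{2n(2n-1)} .
\end{equation}
(The series follows from $I(0)=0$ and $I'=\artanh$.) Therefore
\begin{equation}\label{eq:ising}
\Phi(m)=\Phi(0)+\frac\kappa2m^2+hm-I(m)
\end{equation}
with
\[
\kappa:=\frac{gq}{4(q-1)},\qquad h:=\frac{q-2}{4(q-1)}\,(g-\zeta_q).
\]
This is the free energy functional of a Curie--Weiss Ising model whose external field $h$ has the sign of $g-\zeta_q$. The next lemma shows that any critical point of that sign is automatically the global maximum point.

\begin{lemma}\label{lem:tangent}
Let $0<|z|<1$ and $\Phi'(z)=0$. Then for all $m\in[-1,1]$
\[
\Phi(z)-\Phi(m)\ge\frac h{2z}\,(m-z)^2,
\]
with equality if and only if $m=\pm z$.
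\end{lemma}

\begin{proof}
By \eqref{eq:I}, $I(m)$ is a strictly convex function of $m^2$. Its tangent at $z^2$ has slope $I'(z)/(2z)=(\kappa z+h)/(2z)$, so that
\[
I(m)-I(z)\ge\Big(\frac\kappa2+\frac h{2z}\Big)(m^2-z^2),
\]
with equality if and only if $m^2=z^2$. Subtracting $\frac\kappa2(m^2-z^2)+h(m-z)$ from both sides gives the claim.
\end{proof}

It remains to name two critical points. Write $w(m)=(a,b,\ldots,b)$ and $u:=a-b$. Then $m\mapsto u$ is an increasing bijection from $(-1,1)$ onto $(-\frac1{q-1},1)$, and
\[
\frac{w(m)}s=\varphi(u):=\Big(\frac{1+(q-1)u}{sq},\frac{1-u}{sq},\ldots,\frac{1-u}{sq}\Big).
\]
Since $2\Phi'(m)=f'(a)-f'(b)=gu-\log(a/b)$, we have $\Phi'(m)=0$ if and only if $1-u=(1+(q-1)u)e^{-gu}$, that is,
\begin{equation}\label{eq:mf}
u=\frac{1-e^{-gu}}{1+(q-1)e^{-gu}} .
\end{equation}
The right hand side takes values in $(-\frac1{q-1},1)$, so the real solutions of \eqref{eq:mf} form a compact subset of this interval. The solution $u=0$ corresponds to the critical point $z_0:=-(q-2)/q<0$. The largest solution, denoted by $u(g)$, corresponds to the largest critical point $z_1$ of $\Phi$.

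Let $Q$ be the $s\times q$ matrix whose entries all equal $1/(sq)$. Let $\nu^1(g)$ be the matrix whose rows all equal $\varphi(u(g))$, and let $\nu^i(g)$ arise from it by exchanging columns $1$ and $i$. We can now prove the result of Kn\"opfel, L\"owe and Sambale.

\begin{thm}[{\cite[Theorem 4.7]{KLS20}}]\label{thm:main}
Let $q\ge3$, $0<\alpha<\beta$ and $|S_k|/N\to1/s$ for all $k$.
\begin{enumerate}
\item If $g<\zeta_q$, the only equilibrium is $Q$, and the law of $M_N'$ under $\mu_N$ converges weakly to $\delta_Q$.
\item If $g>\zeta_q$, the equilibria are the $q$ distinct matrices $\nu^1(g),\ldots,\nu^q(g)$, and the law of $M_N'$ converges weakly to $\frac1q\sum_{i}\delta_{\nu^i(g)}$.
\item If $g=\zeta_q$, the equilibria are the $q+1$ distinct matrices $Q,\nu^1(g),\ldots,\nu^q(g)$, and every subsequential weak limit of the law of $M_N'$ has the form
\begin{equation}\label{eq:mixture}
\lambda\,\delta_Q+\frac{1-\lambda}q\sum_{i=1}^q\delta_{\nu^i(g)},\qquad\lambda\in[0,1].
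\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
If $g<\zeta_q$, then $h/z_0>0$, so $z_0$ is the only maximum point of $\Phi$ by Lemma \ref{lem:tangent}.

If $g>\zeta_q$, then $\Phi'(0)=h>0$, while $\Phi'(m)\to-\infty$ as $m\uparrow1$. Hence $z_1>0$, and $z_1$ is the only maximum point by the same lemma.

If $g=\zeta_q$, then $h=0$, and the lemma with $z=z_0$ shows that the maximum points are exactly $\pm z_0$. In particular $-z_0$ is critical, so $z_1\ge-z_0>0$. The lemma with $z=z_1$ shows that $z_1$ is a maximum point too, whence $z_1=-z_0$.

By Lemmas \ref{lem:blocks} and \ref{lem:colors} the equilibria are as stated. They are distinct because $z_1>z_0$, i.\,e.\ $u(g)>0$, when $g\ge\zeta_q$. Finally, $M_N'$ is bounded, and by Proposition \ref{prop:ldp} every subsequential limit of its law is carried by the equilibria. Like $\mu_N$, such a limit is invariant under permutations of the colors, so it gives the same mass to all $\nu^i(g)$.
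\end{proof}

\section{The weights at the critical temperature}

The proof of the theorem is complete. One may still ask whether at $g=\zeta_q$ every equilibrium is a limit point in the stronger sense of having positive mass in \eqref{eq:mixture}. A large deviation principle cannot decide this. For $s=1$ the answer is yes, see \cite{EW90} and \cite[Theorem 3.5]{GRW10}. For several blocks it depends on
\[
\Delta_N:=\frac1N\sum_{k=1}^s\Big(|S_k|-\frac Ns\Big)^2 .
\]

\begin{proposition}\label{prop:weights}
In the setting of Theorem \ref{thm:main} let $g=\zeta_q$, and suppose that the law of $M_N'$ converges to \eqref{eq:mixture} along a subsequence. Then $\lambda<1$. Moreover, $\lambda>0$ if and only if $\Delta_N$ is bounded along this subsequence.
\end{proposition}

Thus all $q+1$ equilibria keep positive mass if $|S_k|=N/s+O(\sqrt N)$, and in particular for blocks of equal size. On the other hand, for $s=2$ and $|S_1|=\lfloor N/2+N^{2/3}\rfloor$ the mass of $Q$ vanishes in the limit. So under the sole assumption $|S_k|/N\to1/s$, the limit points in \cite[Theorem 4.7]{KLS20} have to be read as minima of the rate function, as we have done.

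\begin{proof}
We use Laplace's method. Put $\vep:=(p_k-1/s)_k$, so that $\Delta_N=N|\vep|^2$. The symbol $\asymp$ denotes two-sided bounds with positive constants independent of $N$, for $N$ large. Let $X^0$ and $X^1$ be the matrices whose rows all equal
\[
v^0:=w(z_0)=\Big(\frac1q,\ldots,\frac1q\Big)\quad\text{and}\quad
v^1:=w(-z_0)=\Big(\frac{q-1}q,\frac1{q(q-1)},\ldots,\frac1{q(q-1)}\Big),
\]
respectively, so that $X^0=sQ$ and $X^1=s\nu^1(g)$. Derivatives and balls are taken in the affine hull of $V^s$, which has dimension $d=s(q-1)$.

First, both maxima are non-degenerate. The inequality $2\log t<t-1/t$ for $t=q-1>1$ gives $g=\zeta_q<q$. If $\sum_c\xi_c=0$, then $\sum_c\xi_c^2/v^0_c=q|\xi|^2$, and by the Cauchy--Schwarz inequality
\[
\sum_c\frac{\xi_c^2}{v^1_c}-q|\xi|^2=q(q-2)\Big(\sum_{c\ge2}\xi_c^2-\frac{\xi_1^2}{q-1}\Big)\ge0 .
\]
So the Hessian form $\sum_c(g-1/v^j_c)\xi_c^2$ of $F$ at $v^j$ is at most $(g-q)|\xi|^2$ for $j=0,1$. By \eqref{eq:squares}, the Hessian of $G$ is negative definite on a closed ball $B_j$ around $X^j$. We choose $B_j$ so small that its matrices have positive entries and it contains no other maximum point of $G$.

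Next we compare the maxima of $G_N$ on the two balls. We have $G_N-G=O(|\vep|)$ in $C^2(B_j)$. Hence $\nabla G_N(X^j)=O(|\vep|)$, and for large $N$ the eigenvalues of the Hessian of $G_N$ on $B_j$ stay in a fixed compact subset of $(-\infty,0)$. By Taylor's formula, the maximum point $Y^j$ of $G_N$ on $B_j$ satisfies
\[
|Y^j-X^j|=O(|\vep|),\qquad 0\le G_N(Y^j)-G_N(X^j)=O(|\vep|^2).
\]
Moreover $Y^0=X^0$, since $\nabla G_N(X^0)=0$ by color symmetry. From $F(v^0)=F(v^1)$ and $\sum_{k,l}A_{kl}p_kp_l=g+(\beta-\alpha)|\vep|^2$ we get
\[
G_N(X^1)-G_N(X^0)=\frac{\beta-\alpha}2\big(|v^1|^2-|v^0|^2\big)|\vep|^2 .
\]
As $\beta>\alpha$ and $|v^1|>|v^0|$, it follows that
\begin{equation}\label{eq:gap}
D_N:=N\big(G_N(Y^1)-G_N(Y^0)\big)\asymp\Delta_N .
\end{equation}

Finally, Stirling's formula gives $Z_N\mu_N(M_N=X)\asymp N^{-d/2}e^{NG_N(X)}$ uniformly over the possible values $X\in B_j$ of $M_N$. These are the points in $B_j$ of a $d$-dimensional grid with spacings of order $1/N$. For large $N$ the point $Y^j$ is close to the center of $B_j$, so $\nabla G_N(Y^j)=0$ and $G_N(Y^j)-G_N(X)\asymp|X-Y^j|^2$ on $B_j$. For every fixed $t>0$ the sum of $e^{-tN|X-Y^j|^2}$ over these grid points is of order $N^{d/2}$. Therefore $Z_N\mu_N(M_N\in B_j)\asymp e^{NG_N(Y^j)}$, and
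\[
\mu_N(M_N\in B_0)\asymp e^{-D_N}\mu_N(M_N\in B_1).
\]
Along the subsequence these two probabilities converge to $\lambda$ and $(1-\lambda)/q$. Both assertions now follow from \eqref{eq:gap}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BM17} A.~Basak and S.~Mukherjee, \emph{Universality of the mean-field for the Potts model}, Probab. Theory Related Fields \textbf{168} (2017), 557--600. arXiv:1508.03949.

\bibitem{Cir07} V.~C\^{\i}rtoaje, \emph{The equal variable method}, J. Inequal. Pure Appl. Math. \textbf{8} (2007), no.~1, Article 15.

\bibitem{DZ10} A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, corrected reprint of the second edition, Springer, Berlin, 2010.

\bibitem{DK26} P.~S. Dey and T.~Kang, \emph{Fluctuations in the Potts spin glass model at high temperature}, arXiv:2610.19356 (2026).

\bibitem{EW90} R.~S. Ellis and K.~Wang, \emph{Limit theorems for the empirical vector of the Curie--Weiss--Potts model}, Stochastic Process. Appl. \textbf{35} (1990), 59--79.

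\bibitem{GRW10} D.~Gandolfo, J.~Ruiz and M.~Wouts, \emph{Limit theorems and coexistence probabilities for the Curie--Weiss Potts model with an external field}, Stochastic Process. Appl. \textbf{120} (2010), 84--104. arXiv:0811.2735.

\bibitem{Hoe63} W.~Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. \textbf{58} (1963), 13--30.

\bibitem{JLS21} J.~Jalowy, M.~L\"owe and H.~Sambale, \emph{Fluctuations of the magnetization in the block Potts model}, arXiv:2103.16421 (2021).

\bibitem{KS98} M.~Kearns and L.~Saul, \emph{Large deviation methods for approximate probabilistic inference}, Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence (1998), 311--319.

\bibitem{KS89} H.~Kesten and R.~H. Schonmann, \emph{Behavior in large dimensions of the Potts and Heisenberg models}, Rev. Math. Phys. \textbf{1} (1989), 147--182.

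\bibitem{Kim21} D.~Kim, \emph{Energy landscape of the two-component Curie--Weiss--Potts model with three spins}, arXiv:2112.05895 (2021).

\bibitem{KLS20} H.~Kn\"opfel, M.~L\"owe and H.~Sambale, \emph{Large deviations and a phase transition in the block spin Potts models}, arXiv:2010.15542 (2020).

\end{thebibliography}

\end{document}
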